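# Sharp Regret Bounds for Logarithmic Loss on All Convex Bodies and the Extremality of the Simplex, with Applications to Metric Entropy and Confidence Sequences for Matrix Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning with the loss $-\log a(x)$, where $x$ ranges over a convex body in $\mathbb R^p$ and $a$ is any affine function that is nonnegative on the body. This game contains online portfolio selection and online learning of quantum states, and it is equivalent to online exp-concave optimization. We first prove that its minimax regret is at most $\frac p2\log(1+4T/p)+\frac p2$ for every body and every horizon $T$. We then determine the worst case over all bodies up to a vanishing additive term. The worst case is portfolio selection, and every body other than a simplex is strictly easier for large $T$. Behind this lies a volume law: when distance is measured by statistical distinguishability, all convex bodies of the same dimension have the same volume. As applications, we show that Hellinger balls of every finite-dimensional convex model have Euclidean covering numbers, and we asymptotically halve the threshold of regret-based confidence sequences for matrix means.

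## 1 Introduction

Let $K\subset\mathbb R^p$ be a *convex body*, that is, a compact convex set with nonempty interior. An *effect* is an affine function that is nonnegative on $K$. A *measurement* is a finite family $\mathcal M=(a_j)$ of effects with $\sum_j a_j=1$. When it is applied to the state $x\in K$, outcome $j$ occurs with probability $a_j(x)$. If $K$ is the set $\mathcal D_d$ of $d\times d$ density matrices, then $p=d^2-1$ and the measurements are the positive operator-valued measures.

Learner and Nature play the following game. In round $t=1,\dots,T$:

- Learner chooses $x_t\in K$;
- Nature chooses a nonzero effect $a_t$;
- Learner pays $-\log a_t(x_t)$.

We write $R_T(K)$ for the minimax value of the regret
$$
\max_{x\in K}\sum_{t=1}^T\log a_t(x)-\sum_{t=1}^T\log a_t(x_t).
$$

For the $p$-dimensional simplex $\Delta_p$, this is online portfolio selection with $p+1$ assets (Cover, 1991). For $\mathcal D_d$, it is online learning of quantum states with logarithmic loss (OLQS); see Zimmert et al. (2022) and Li and Tseng (2026).

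The game also captures all of online exp-concave optimization. A strategy with finite worst-case regret plays only interior points. If $e^{-\eta f_t}$ is concave, its tangent $a_t$ at $x_t$ is an effect, and
$$
\eta\big(f_t(x_t)-f_t(x)\big)\le\log a_t(x)-\log a_t(x_t)\qquad\text{for all }x\in K.
$$
Conversely, $-\eta^{-1}\log a$ is $\eta$-exp-concave for every effect $a$. Hence the minimax regret for $\eta$-exp-concave losses on $K$ is exactly $R_T(K)/\eta$.

The simplex is well understood. Ordentlich and Cover (1998) identified $R_T(\Delta_p)$ with the minimax regret of multinomial prediction. Its expansion is (Xie and Barron, 2000)
$$
R_T(\Delta_p)=\frac p2\log\frac T{2\pi}+\log J_p+o(1),\qquad J_p:=\frac{\pi^{(p+1)/2}}{\Gamma((p+1)/2)}.
$$
That analysis expands each effect in barycentric coordinates, which a general body does not have.

For a general body, Hazan et al. (2007) analyzed Exponential Weights with the uniform prior. Li and Tseng (2026), following Blum and Kalai (1999), improved its regret bound to $\log\binom{T+p}p$, which is about twice the value for the simplex. They also showed that the regret of OLQS must grow quadratically in $d$. Senge (2026) reports the lower bound $\frac{d^2-1}2\log T-c_d$, and the same coefficient governs universal quantum coding (Hayashi, 2010). Li and Tseng asked for upper bounds with optimal constants and for a theory covering general parameter spaces. Table 1 summarizes the situation.

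| Method | Simplex | Any convex body |
|---|---|---|
| Uniform prior | $\log\binom{T+p}{p}$ (Cover and Ordentlich, 1996) | $\log\binom{T+p}{p}$ (Li and Tseng, 2026) |
| Dirichlet-$\frac12$ prior and its generalization | $\frac p2\log(T+1)+\log 2$ (Cover and Ordentlich, 1996) | $\frac p2\log(1+T/p)+4p$ (Corollary 4.5) |
| Known horizon | $R_T(\Delta_p)$ (Ordentlich and Cover, 1998) | $R_T(\Delta_p)+\min\{p+\frac12,\;C_pT^{-1/8}\}$ (Theorem 1.1) |

*Table 1: Regret upper bounds in dimension $p$.*

On a general body, Nature can choose among infinitely many incompatible measurements and can adapt this choice to the past. One may therefore ask:

> Does this freedom ever make the game harder than portfolio selection in the same dimension?

Our main result answers this question up to a vanishing term. Throughout, $C_p$ denotes a constant depending only on $p$.

**Theorem 1.1.** *Let $K\subset\mathbb R^p$ be a convex body and $T\ge1$.*

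1. *We have*
$$R_T(K)\le\frac p2\log\Big(1+\frac{4T}p\Big)+\frac p2\le R_T(\Delta_p)+p+\frac12 .$$
2. *We have $R_T(K)\le R_T(\Delta_p)+C_pT^{-1/8}$. In particular,*
$$\sup_K R_T(K)=\frac p2\log\frac T{2\pi}+\log J_p+o(1).$$
3. *If $K$ is not a simplex, then $\limsup_{T\to\infty}\big(R_T(K)-R_T(\Delta_p)\big)<0$.*

The last two claims rest on an exact geometric statement. The Fisher information of a measurement at an interior point $x$ is
$$
I_{\mathcal M}(x):=\sum_j\frac{\nabla a_j\nabla a_j^{\mathsf T}}{a_j(x)},
$$
with zero effects omitted. Following Wootters (1981) and Braunstein and Caves (1994), define the *statistical norm* by $\|y\|_x^2:=\sup_{\mathcal M}y^{\mathsf T}I_{\mathcal M}(x)y$. Let $v_K(x)$ be the volume of its dual unit ball divided by the volume of the Euclidean unit ball. This is the Holmes–Thompson volume density. It equals $\sqrt{\det G}$ when $\|y\|_x^2=y^{\mathsf T}Gy$.

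**Theorem 1.2.** *Every convex body $K\subset\mathbb R^p$ satisfies $\int_K v_K(x)\,dx=J_p$. Moreover,*
$$
J(K):=\int_K\sup_{\mathcal M}\sqrt{\det I_{\mathcal M}(x)}\,dx\le J_p,
$$
*with equality if and only if $K$ is a simplex.*

Our proofs extend the effects to $\mathbb C^p$. For the first claim of Theorem 1.1, we apply the Cauchy–Leray formula on a convex neighborhood of $K$ in $\mathbb C^p$, and then map its boundary measure back to $K$ to obtain a prior. For Theorem 1.2, we show that the statistical norm coincides with the Baran norm of approximation theory. A theorem of Burns et al. (2010) then identifies $v_K/J_p$ with the interior density of the complex equilibrium measure of $K$. We add estimates, uniform in $K$, for the mass that this measure gives to boundary layers and to small balls.

These results have two applications.

1. A $p$-dimensional convex set of distributions with Hellinger diameter $D$ can be covered by $(44D/\varepsilon)^p$ Hellinger balls of radius $\varepsilon$. The volume argument in the local entropy theorem of Compton et al. (2026) gives the exponent $2p$.
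2. The confidence sequence of Li and Tseng (2026) remains valid with an explicit threshold that is asymptotically half of theirs.

**Notation.** We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^p$, $\omega_p$ for its volume, and $S^\circ$ for the polar of a set $S$. The duplication formula gives $J_p=(2\pi)^p/(p!\,\omega_p)$. The cone of effects is $\mathcal A$. A *likelihood of length $T$* is a product $L=a_1\cdots a_T$ of nonzero effects. Affine functions are extended to $\mathbb C^p$ by the same formula.

## 2 Preliminaries on Measurements and Plurisubharmonic Functions

Exponential Weights with a prior $\pi$ on $K$ plays the mean of the probability measure proportional to $a_1\cdots a_{t-1}\,d\pi$. Since effects are affine, its losses telescope, and its regret is
$$
\log\max_K L-\log\int L\,d\pi. \tag{1}
$$

For lower bounds, suppose that Nature plays only the effects of one measurement. The products $\prod_t a_{j_t}(x_t)$ of any strategy sum to one over all outcome sequences. As in Shtarkov (1987), it follows that
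$$
R_T(K)\ge\log\sum_{j_1,\dots,j_T}\max_{x\in K}\prod_t a_{j_t}(x). \tag{2}
$$

The next lemma replaces barycentric coordinates.

**Lemma 2.1.** *Let $\psi:\mathcal A\to[0,\infty)$ be continuous and positively homogeneous of degree one. Then $S:=\sup_{\mathcal M}\sum_j\psi(a_j)$ is finite, and some $b\in K$ satisfies $\psi(a)\le S\,a(b)$ for all $a\in\mathcal A$.*

*Proof.* Fix an interior point $x_0$. The set $\{a\in\mathcal A:a(x_0)=1\}$ is a compact base of $\mathcal A$, so $\psi(a)\le Ca(x_0)$ for some $C$. Define
$$
q(a):=\sup\Big\{\sum_j\psi(a_j):a_j\in\mathcal A,\ \sum_ja_j=a\Big\}.
$$
Then $\psi(a)\le q(a)\le Ca(x_0)$. The function $q$ is homogeneous and superadditive, hence concave.

The constant function $1$ is an interior point of $\mathcal A$, so $q$ has a supergradient $\Phi$ there. By homogeneity, $\Phi(1)=q(1)=S$ and $\Phi\ge q\ge0$ on $\mathcal A$. If $S=0$, then $\Phi=0$ and any $b$ works. Otherwise, $\Phi/S$ is evaluation at some $b\in\mathbb R^p$. Every effect is nonnegative at $b$, so $b\in K$. ∎

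The quantities $R_T(K)$ and $J(K)$ are affine invariants, so we may place $K$ in *John position* (John, 1948). This means that $\mathbb B$ is its inscribed ellipsoid of maximal volume. In this position $K\subset p\mathbb B$, and there are unit vectors $u_j$ and weights $c_j>0$ with
$$
u_j\cdot x\le1\ \text{ on }K,\qquad\sum_jc_ju_j=0,\qquad\sum_jc_ju_ju_j^{\mathsf T}=\mathrm{Id}.
$$
The effects $(c_j/p)(1-u_j\cdot x)$ form a measurement $\mathcal M_0$, and at every interior point
$$
I_{\mathcal M_0}(x)\succeq\frac{\mathrm{Id}}{p(p+1)}. \tag{3}
$$

A continuous function on $\mathbb C^p$ is *plurisubharmonic* (psh) if it is subharmonic on every complex line. Let $\mathcal L^+$ be the class of continuous psh functions $u$ for which $u(z)-\log(1+|z|)$ is bounded. We normalize $d^c:=\frac{i}{2\pi}(\bar\partial-\partial)$. The following facts are standard.

**Theorem 2.2.**

1. (Klimek, 1991, Chapter 5) *For $u,v\in\mathcal L^+$ and $0\le k\le p$, the product $(dd^cu)^k\wedge(dd^cv)^{p-k}$ is a probability measure on $\mathbb C^p$.*
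2. (Berman and Boucksom, 2010, Section 4) *The energy*
$$\mathcal E(u,v):=\sum_{k=0}^p\int(u-v)\,(dd^cu)^k\wedge(dd^cv)^{p-k}$$
*satisfies $\mathcal E(u,v)+\mathcal E(v,w)=\mathcal E(u,w)$ on $\mathcal L^+$.*
3. (Cauchy–Leray formula; Range, 1986, Chapter IV) *Let $\Omega=\{u<c\}$ be bounded and convex, with $u$ smooth and $du\ne0$ on $\partial\Omega$. Let $\sigma$ be the measure $d^cu\wedge(dd^cu)^{p-1}$ on $\partial\Omega$. For every holomorphic polynomial $F$ and every $x\in\Omega$,*
$$F(x)=\int_{\partial\Omega}F(z)\Big(2\sum_k\frac{\partial u}{\partial z_k}(z)\,(z_k-x_k)\Big)^{-p}d\sigma(z).$$
*If $u$ is psh, then $\sigma\ge0$.*

The *extremal function* of $K$ is $V_K:=\sup\{u\in\mathcal L^+:u\le0\text{ on }K\}$. It belongs to $\mathcal L^+$ and vanishes on $K$. The *equilibrium measure* $\nu_K:=(dd^cV_K)^p$ is a probability measure supported on $K$ (Klimek, 1991, Chapter 5).

**Definition 2.3.** An *inscribed ellipse* at $x$ with velocity $y$ is a curve of the form
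$$
\gamma(\phi)=\cos^2(\phi/2)\,x+\sin^2(\phi/2)\,b+\sin(\phi)\,y,\qquad\phi\in\mathbb R,
$$
that is contained in $K$. Degenerate ellipses are allowed. We write $B_x$ for the set of velocities of inscribed ellipses at $x$.

**Theorem 2.4** (Burns et al., 2010; the symmetric case is due to Bedford and Taylor, 1986). *On the interior of $K$, the measure $\nu_K$ has Lebesgue density $p!\,(2\pi)^{-p}\operatorname{vol}(B_x^\circ)$.*

## 3 Regret Bounds for Every Convex Body and Every Horizon

This section proves the first claim of Theorem 1.1. The following lemma is contained in the formula of Baran (1988) for the extremal function of a simplex. We include a direct proof.

**Lemma 3.1.** *If $w_1,\dots,w_n$ are complex affine functions on $\mathbb C^p$ with $\sum_kw_k=1$, then $\operatorname{arccosh}\sum_k|w_k|$ is psh.*

*Proof.* Restrict to a complex line. Let $v_k$ be the derivative of $w_k$ along it, so that $\sum_kv_k=0$. For $\delta>0$, put $s_k=(|w_k|^2+\delta^2)^{1/2}$ and $g=\sum_ks_k>1$. Differentiation gives
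$$
\partial\bar\partial g\ge\frac14\sum_k\frac{|v_k|^2}{s_k},\qquad
\partial g=\frac12\sum_k\Big(\frac{\bar w_k}{s_k}-\frac1g\Big)v_k .
$$
Since $\sum_kw_k=1$, we have $\sum_ks_k|\bar w_k/s_k-1/g|^2\le g-1/g$. The Cauchy–Schwarz inequality yields $|\partial g|^2\le(g-1/g)\,\partial\bar\partial g$, which is equivalent to $\partial\bar\partial\operatorname{arccosh}g\ge0$. Let $\delta\downarrow0$. ∎

**Theorem 3.2.** *For every convex body $K\subset\mathbb R^p$ and every $r>1$, there is a probability measure $\pi_r$ on $K$ such that, for all $T$ and all likelihoods $L$ of length $T$,*
$$
\max_KL\le r^T\Big(\frac{r+1}{r-1}\Big)^{p/2}\int L\,d\pi_r .
$$

*Proof.* Define
$$
h(z):=\sup_{\mathcal M}\sum_j|a_j(z)|,\qquad z\in\mathbb C^p .
$$
This function is convex, is at least $1$, and equals $1$ on $K$. If $x_0+c\mathbb B\subset K$, then $|\nabla a|\le a(x_0)/c$ for every effect, so $h$ is Lipschitz. Two-outcome measurements in the coordinate directions show that $h$ grows at least linearly.

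By Lemma 2.1, for each $z$ there is a point $m(z)\in K$ with
$$
|a(z)|\le h(z)\,a(m(z))\qquad\text{for all }a\in\mathcal A. \tag{4}
$$
The pairs $(z,m)$ satisfying (4) form a closed set with compact convex fibers. Choosing the point of least norm in each fiber makes $m$ Borel measurable.

We next smooth $h$. Fix $0<\varepsilon<r-1$ and set $h_\varepsilon:=h*\chi+\varepsilon/2$, where $\chi$ is a smooth even probability density with sufficiently small support. Then $h_\varepsilon$ is smooth and convex, and $h<h_\varepsilon\le h+\varepsilon$.

The class of functions $\sum_k|w_k|$ in Lemma 3.1 is closed under translations and convex combinations. It is also closed under adding a constant $c>0$, since we may append the functions $c/2$ and $-c/2$. Hence every finite convex combination of translates of $h$, increased by $\varepsilon/2$, is a continuous supremum of members of this class, and its arccosh is psh. Such functions approximate $h_\varepsilon$ uniformly. Therefore $u:=\operatorname{arccosh}h_\varepsilon$ is a smooth member of $\mathcal L^+$.

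The domain $\Omega:=\{h_\varepsilon<r\}$ is bounded and convex, and it contains $K$. Since $r>\min h_\varepsilon$, we have $du\ne0$ on $\partial\Omega$. Let $\sigma\ge0$ be the boundary measure of Theorem 2.2. By Stokes' theorem,
$$
\sigma(\partial\Omega)=\int_\Omega(dd^cu)^p\le1 .
$$
For $z\in\partial\Omega$ and $x\in K$, the convexity of $h_\varepsilon$ gives
$$
\operatorname{Re}\Big(2\sum_k\frac{\partial u}{\partial z_k}(z)(z_k-x_k)\Big)
\ge\frac{h_\varepsilon(z)-h_\varepsilon(x)}{\sqrt{r^2-1}}\ge\frac{r-1-\varepsilon}{\sqrt{r^2-1}} .
$$
By (4), we also have $|L(z)|\le r^TL(m(z))$ on $\partial\Omega$. The Cauchy–Leray formula now yields
$$
L(x)\le r^T\bigg(\frac{\sqrt{r^2-1}}{r-1-\varepsilon}\bigg)^p\int L(m(z))\,d\sigma(z).
$$
Taking $L=1$ shows that $\sigma\neq0$. Normalizing the image of $\sigma$ under $m$ can only increase the right-hand side. Let $\pi_r$ be a weak limit point of these probability measures as $\varepsilon\downarrow0$. ∎

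To compare this bound with the simplex, we need an explicit lower bound.

**Lemma 3.3.** *For all $p,T\ge1$,*
$$
R_T(\Delta_p)\ge\frac p2\log\frac T{2\pi}+\log J_p\ge\frac p2\log\frac{eT}p-\frac12\log2 .
$$

*Proof.* For barycentric coordinates, the sum in (2) is the multinomial Shtarkov sum. By Mononen and Myllymäki (2008), it equals
$$
\sum_{k=0}^T\frac{T!}{(T-k)!\,T^k}\binom{k+p-1}k=\frac1{\Gamma(p)}\int_0^\infty\Big(1+\frac sT\Big)^Te^{-s}s^{p-1}\,ds .
$$
Since $(1+s/T)^Te^{-s}\ge e^{-s^2/(2T)}$, this is at least
$$
\frac{(2T)^{p/2}\,\Gamma(p/2)}{2\,\Gamma(p)}=\Big(\frac T{2\pi}\Big)^{p/2}J_p.
$$
The second inequality follows from $\Gamma(s+\frac12)\le\sqrt{2\pi}\,(s/e)^s$. ∎

*Proof of the first claim of Theorem 1.1.* Taking $r=1+p/(2T)$ in Theorem 3.2 and using (1) gives the first inequality. If $1+4T/p\le e$, this bound is at most $p$, and the second inequality is immediate. Otherwise $4+p/T<e^2$. By Lemma 3.3, the bound then exceeds $R_T(\Delta_p)$ by at most $\frac p2\log(4+p/T)+\frac12\log2<p+\frac12$. ∎

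The coefficient $p/2$ cannot be improved on any body. As in Li and Tseng (2026), the lower bound comes from an estimation problem.

**Proposition 3.4.** *If $K$ is in John position, then*
$$
R_T(K)\ge\frac p2\log\frac T{p^2}+\log\frac{\operatorname{vol}K}{\omega_p}-\log\frac{e(p+2)}2 .
$$

*Proof.* Apply $\mathcal M_0$ independently $T$ times to the state $x$. The estimator $\hat x=-(p/T)\sum_tu_{j_t}$ is unbiased and has mean squared error at most $p^2/T$. By Markov's inequality, $|\hat x-x|^2\le(1+2/p)p^2/T$ with probability at least $2/(p+2)$. Let $\Sigma$ be the sum in (2). Integrating over $x\in K$ gives
$$
\frac{2\operatorname{vol}K}{p+2}\le\Sigma\,\omega_p\Big(\frac{(1+2/p)p^2}T\Big)^{p/2}\le e\,\Sigma\,\omega_p\Big(\frac{p^2}T\Big)^{p/2}.\qquad∎
$$

## 4 Statistical Volume and the Extremality of the Simplex

We first connect Fisher information with inscribed ellipses. For a curve $\gamma$ of the form in Definition 2.3 and an affine function $a$,
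$$
a(\gamma(\phi))=a(x)\cos^2\tfrac\phi2+2(\nabla a\cdot y)\cos\tfrac\phi2\sin\tfrac\phi2+a(b)\sin^2\tfrac\phi2 . \tag{5}
$$

**Lemma 4.1.** *For every interior point $x$, the unit ball of $\|\cdot\|_x$ is $B_x$.*

*Proof.* The curve lies in $K$ exactly when (5) is a nonnegative quadratic form for every effect. Equivalently, $b\in K$ and
$$
(\nabla a\cdot y)^2\le a(x)\,a(b)\qquad\text{for all }a\in\mathcal A. \tag{6}
$$
If (6) holds, then dividing by $a(x)$ and summing over a measurement gives $\|y\|_x\le1$. Conversely, if $\|y\|_x\le1$, then Lemma 2.1 with $\psi(a)=(\nabla a\cdot y)^2/a(x)$ and $\psi(0)=0$ provides a point $b\in K$ satisfying (6). ∎

Theorem 2.4 says nothing about the boundary of $K$. The next estimate, proved in Appendix A, controls it uniformly over all bodies.

**Lemma 4.2.** *If $K$ is in John position and $0<\kappa\le1/2$, then*
$$
\nu_K\big(K\setminus(1-\kappa)K\big)\le3(p+1)^{3/2}\sqrt\kappa .
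$$

*Proof of Theorem 1.2.* By Lemma 4.1 and Theorem 2.4, the measure $\nu_K$ has density $v_K/J_p$ on the interior of $K$. By Lemma 4.2 and affine invariance, it gives no mass to the boundary. Hence $\int_Kv_K=J_p$.

For every measurement, $B_x^\circ$ contains the ellipsoid $I_{\mathcal M}(x)^{1/2}\mathbb B$. Therefore $\sqrt{\det I_{\mathcal M}(x)}\le v_K(x)$, and $J(K)\le J_p$. On the standard simplex, the barycentric measurement has $\sqrt{\det I_{\mathcal M}(x)}=\prod_{j=0}^p a_j(x)^{-1/2}$. This integrates to $J_p$, so equality holds.

Conversely, suppose that $J(K)=J_p$. Then $\sup_{\mathcal M}\sqrt{\det I_{\mathcal M}(x)}=v_K(x)$ at some interior point $x$.

Given a measurement $(a_j)$ with nonzero effects, consider the polytope of weights $m_j\ge0$ with $\sum_jm_ja_j=1$. Its vertices have at most $p+1$ nonzero entries, and the Fisher information of $(m_ja_j)$ is linear in the weights. So the set of all Fisher matrices at $x$ is the convex hull of the compact set arising from measurements with at most $p+1$ outcomes. In particular, the supremum is attained at some matrix $I$.

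Equality of volumes forces $I^{1/2}\mathbb B=B_x^\circ$. Hence $\|y\|_x^2=y^{\mathsf T}Iy$, and $I$ dominates every Fisher matrix at $x$. Every term in a convex decomposition of $I$ must therefore equal $I$. Thus $I$ is the Fisher matrix of a measurement $(a_0,\dots,a_p)$. Since $I$ is nonsingular, these effects are the barycentric coordinates of a simplex $\Delta\supset K$.

Let $s\in\mathbb R^{p+1}$ be the unit vector with $s_j=\sqrt{a_j(x)}$. For any unit vector $w\perp s$, choose $y$ with $\nabla a_j\cdot y=s_jw_j$ for all $j$. Then $\|y\|_x=1$, so there is an inscribed ellipse at $x$ with velocity $y$. By (6), $a_j(b)\ge w_j^2$. Both sides sum to one, so equality holds. Now (5) reads
$$
a_j(\gamma(\phi))=\big(s_j\cos\tfrac\phi2+w_j\sin\tfrac\phi2\big)^2 .
$$
The great circles through $s$ cover the unit sphere, so these ellipses cover $\Delta$. Hence $K=\Delta$. ∎

**Remark 4.3.** On the simplex, $\nu_K$ is the Dirichlet-$\frac12$ distribution. On $\mathcal D_d$, the squared statistical norm is the quantum Fisher information, which is four times the Bures metric (Braunstein and Caves, 1994). So $\nu_K$ is the normalized Bures measure, and Theorem 1.2 gives the Bures volume $2^{1-d^2}\pi^{d^2/2}/\Gamma(d^2/2)$. Sommers and Życzkowski (2003) obtained this value by evaluating a matrix integral. Theorem 1.2 shows that it is determined by the dimension alone.

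To turn the volume law into a regret bound, we need to know that $\nu_K$ gives enough mass to small balls, including balls centered on the boundary.

**Lemma 4.4.** *Let $\varrho$ be a bounded pseudometric on $K$ with the following properties:*

- *each function $\varrho(x,\cdot)^2$ is convex and lower semicontinuous;*
- *$\varrho(\gamma(0),\gamma(\phi))\le|\phi|/2$ along every inscribed ellipse.*

*For $x\in K$ and $0<\varepsilon\le1/2$, put $S=\{x'\in K:\varrho(x,x')\le2\varepsilon\}$ and $U=\frac34x+\frac14S$. Then $\varrho(x,\cdot)\le\varepsilon$ on $U$, and $\nu_K(U)\ge(\varepsilon/11)^p$.*

*Proof.* The first assertion follows from convexity. Convexity and boundedness also show that $S$ contains a homothetic copy of $K$, so $S$ is a convex body.

Let $x'\in U$ be an interior point of $K$. Let $\gamma$ be an inscribed ellipse at $x'$ with velocity $y$. By the triangle inequality, $\gamma(\pm2\varepsilon)\in S$. Hence
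$$
2\sin(2\varepsilon)\,y=\gamma(2\varepsilon)-\gamma(-2\varepsilon)\in S-S.
$$
Since $2\sin(2\varepsilon)\ge3\varepsilon$, we obtain $B_{x'}^\circ\supset3\varepsilon\,(S-S)^\circ$.

Every symmetric convex body $Q$ satisfies $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge\pi^p/p!$ (Kuperberg, 2008). Also $\operatorname{vol}(S-S)\le4^p\operatorname{vol}S$ (Rogers and Shephard, 1957). By Theorem 2.4, the density of $\nu_K$ at $x'$ is therefore at least $(3\varepsilon/8)^p/\operatorname{vol}S$. As $\operatorname{vol}U=4^{-p}\operatorname{vol}S$, we get $\nu_K(U)\ge(3\varepsilon/32)^p$. ∎

We apply the lemma to the largest Hellinger distance that a measurement can produce:
$$
H(x,x')^2:=\sup_{\mathcal M}\sum_j\Big(\sqrt{a_j(x)}-\sqrt{a_j(x')}\Big)^2 .
$$
Each sum is convex and continuous in $x'$, so only the second hypothesis needs checking. By (5),
$$
\sqrt{a_j(\gamma(\phi))}=\big|\alpha_j\cos\tfrac\phi2+\beta_j\sin\tfrac\phi2\big|
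$$
for some $\alpha_j,\beta_j\in\mathbb R^2$ with $\sum_j|\alpha_j|^2=\sum_j|\beta_j|^2=1$ and $\sum_j\alpha_j\cdot\beta_j=0$. The triangle inequality in $\mathbb R^2$ gives $H(\gamma(0),\gamma(\phi))^2\le2-2\cos\frac\phi2\le\phi^2/4$.

**Corollary 4.5.** *Let $\hat x$ maximize a likelihood $L$ of length $T$ over $K$. Let $U$ be the set in Lemma 4.4 for $\varrho=H$ and $x=\hat x$. Then*
$$
L\ge e^{-3T\varepsilon^2}L(\hat x)\quad\text{on }U. \tag{7}
$$
*Consequently, Exponential Weights with the prior $\nu_K$ has regret at most $\frac p2\log(1+T/p)+4p$, simultaneously for all $T$.*

*Proof.* The optimality of $\hat x$ gives $\sum_ta_t(x)/a_t(\hat x)\le T$ on $K$. So the functions
$$
b_t:=\frac{a_t}{T\,a_t(\hat x)}\quad(1\le t\le T),\qquad b_0:=1-\sum_{t=1}^Tb_t \tag{8}
$$
form a measurement, with $b_t(\hat x)=1/T$ for $t\ge1$ and $b_0(\hat x)=0$.

For $x'\in U$, the numbers $s_t:=\sqrt{b_t(x')/b_t(\hat x)}$ are at least $\sqrt3/2$. The elementary inequality
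$$
s-1-\log s\le\frac{(s-1)^2}{2\min\{s,1\}} \tag{9}
$$
implies that $s^2-1-2\log s\le3(s-1)^2$ for $s\ge1/2$. Hence
$$
\frac1T\log\frac{L(\hat x)}{L(x')}=b_0(x')+\sum_{t=1}^Tb_t(\hat x)\big(s_t^2-1-2\log s_t\big)\le3H(\hat x,x')^2\le3\varepsilon^2 .
$$
This proves (7). By (1) and Lemma 4.4, the regret is at most $3T\varepsilon^2+p\log(11/\varepsilon)$. Take $\varepsilon^2=p/(6(T+p))$. ∎

For the exact constant term, we borrow an idea of Xie and Barron (2000): use a Jeffreys-type prior and add a little mass near the boundary. Lemma 4.2 and Corollary 4.5 make this possible uniformly in $K$. The details are in Appendix B.

**Proposition 4.6.** *There is a number $T_0(p)$ such that, for every convex body $K\subset\mathbb R^p$ and every $T\ge T_0(p)$,*
$$
R_T(K)\le\frac p2\log\frac T{2\pi}+\log\big(J(K)+C_pT^{-1/8}\big).
$$

*Proof of the remaining claims of Theorem 1.1.* For $T\ge T_0(p)$, Proposition 4.6 and Lemma 3.3 give
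$$
R_T(K)-R_T(\Delta_p)\le\log\frac{J(K)+C_pT^{-1/8}}{J_p}.
$$
Both claims now follow from Theorem 1.2. Horizons $T<T_0(p)$ are covered by the first claim after enlarging $C_p$. ∎

## 5 Metric Entropy of Convex Models and Confidence Sequences for Matrix Means

Write $d_{\mathrm H}(P,Q):=\|\sqrt{dP}-\sqrt{dQ}\|_2$ for the Hellinger distance. For mixtures of $p+1$ densities, Compton et al. (2026) proved that every Hellinger ball is covered by $64^p$ balls of half its radius. Their proof shrinks the ball linearly, which gives a bound of the form $(CD/\varepsilon)^{2p}$ at smaller scales. Dai and Prymak (2024) obtained the exponent $p$ for a related metric on convex bodies, with a dimension-dependent constant. Lemma 4.4 gives the Euclidean exponent, localized to any ball, with an absolute constant.

**Theorem 5.1.** *Let $\mathcal P$ be a convex set of probability distributions whose affine hull has dimension $p$ and whose Hellinger diameter is at most $D$. For $0<\varepsilon\le D$, the set $\mathcal P$ is covered by at most $(44D/\varepsilon)^p$ Hellinger balls of radius $\varepsilon$.*

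Hellinger balls are convex, so the theorem applies to every ball of a $p$-dimensional convex model.

*Proof.* Parametrize the closure of $\mathcal P$ affinely by a convex body $K$. The distribution at an interior point dominates all the others. We can therefore choose densities $q_x(\omega)$ that are effects in $x$ for almost every $\omega$.

Fix an inscribed ellipse. For such $\omega$, (5) gives
$$
f(\phi)^2:=q_{\gamma(\phi)}(\omega)=A^2\cos^2\tfrac{\phi-\phi_0}2+B^2\sin^2\tfrac{\phi-\phi_0}2,\qquad f\ge0,
$$
where $A\ge B\ge0$ and $\phi_0$ depend on $\omega$. By the Cauchy–Schwarz inequality,
$$
(A+B)|\cos\theta\sin\theta|\le(A^2\cos^2\theta+B^2\sin^2\theta)^{1/2},
$$
so $f$ is Lipschitz with constant $(A-B)/2$.

Moreover, $(f(\phi)+f(\phi+\pi))^2\le2(A^2+B^2)$. When $A>0$, it follows that
$$
\big(f(0)-f(\pi)\big)^2+\big(f(\tfrac\pi2)-f(-\tfrac\pi2)\big)^2\ge\frac{(A^2-B^2)^2}{2(A^2+B^2)}\ge\frac{(A-B)^2}2 .
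$$
Integrating over $\omega$ gives $\int(A-B)^2\le4D^2$. Therefore $d_{\mathrm H}(P_{\gamma(0)},P_{\gamma(\phi)})\le D|\phi|$.

Lemma 4.4 thus applies to $\varrho=d_{\mathrm H}/(2D)$. Every Hellinger ball of radius $\varepsilon/2$ has $\nu_K$-mass at least $(\varepsilon/(44D))^p$. The balls of this radius around points with pairwise distances greater than $\varepsilon$ are disjoint. A maximal set of such points gives the required cover. ∎

We turn to confidence sequences. Let $\xi_1,\xi_2,\dots$ be random density matrices with $\mathsf E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=\mu^\natural$. Let $\mu^{-\dagger/2}$ be the square root of the pseudoinverse of $\mu$, and put
$$
G_t(\mu):=\max_{\rho\in\mathcal D_d}\sum_{\tau=1}^t\log\operatorname{tr}\big(\mu^{-\dagger/2}\xi_\tau\mu^{-\dagger/2}\rho\big).
$$
Li and Tseng (2026) retain the candidate $\mu$ at time $t$ when $G_t(\mu)<\log(1/\alpha)+\log\binom{t+p}p$, where $p=d^2-1$.

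**Corollary 5.2.** *Define*
$$
\beta_t:=\min_{k\ge1}\Big\{t\log(1+2^{-k})+\frac p2\log(1+2^{k+1})+\log\big(k(k+1)\big)\Big\}.
$$
*With probability at least $1-\alpha$, we have $G_t(\mu^\natural)<\log(1/\alpha)+\beta_t$ for all $t$. For real observations, the same holds with real density matrices and $p=d(d+1)/2-1$.*

*Proof.* Let $\pi=\sum_{k\ge1}\pi_{1+2^{-k}}/(k(k+1))$. Put $A_\tau=(\mu^\natural)^{-\dagger/2}\xi_\tau(\mu^\natural)^{-\dagger/2}$. The conditional mean of $A_\tau$ is an orthogonal projection. Hence
$$
W_t:=\int\prod_{\tau\le t}\operatorname{tr}(A_\tau\rho)\,d\pi(\rho)
$$
is a nonnegative supermartingale with $W_0=1$. Theorem 3.2 gives $G_t(\mu^\natural)\le\beta_t+\log W_t$. Apply Ville's inequality. ∎

For fixed $p$, we have $\beta_t\sim\frac p2\log t$, whereas $\log\binom{t+p}p\sim p\log t$. The gain is visible at small sample sizes. For $p=35$ and $t=200$, the parameters of the experiment of Li and Tseng, the two terms are about $75.6$ and $96.3$. The prior never has to be computed.

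## 6 Concluding Remarks

We have determined the worst-case minimax regret of $p$-dimensional online exp-concave optimization to within $p+\frac12$ at every horizon, and to within $o(1)$ as the horizon grows. Simplices are the only bodies that attain this worst case asymptotically. The equilibrium measure extends the Dirichlet-$\frac12$ and Bures priors to every convex body.

Some questions remain open. First, we have not proved that $R_T(K)\le R_T(\Delta_p)$ for every finite $T$, although we conjecture it. Second, the constant $C_p$ in our proof is exponential in $p$. It would be useful to know whether the excess over $R_T(\Delta_p)$ is $o(p)$ whenever $T/p\to\infty$. Finally, our results concern regret only, and we make no claim that the priors can be implemented efficiently.

## AI Disclosure

The results and text of this paper were produced by an AI system. The proofs have not been formally verified.

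## Appendix A: Proof of Lemma 4.2

The idea is that shrinking $K$ by a relative amount $\kappa$ changes the energy by $O(\kappa)$, while it raises the extremal function near the boundary by order $\sqrt\kappa$.

For $s\ge0$, put $V_s(z):=V_K(e^sz)$. This is the extremal function of $e^{-s}K\subset K$. Hence $0\le V_s-V_0\le s+C$, with $C$ independent of $s$.

The energy is invariant under a common dilation of its arguments. By Theorem 2.2, for every positive integer $n$,
$$
n\,\mathcal E(V_s,V_0)=\mathcal E(V_{ns},V_0)\le(p+1)(ns+C).
$$
Letting $n\to\infty$ gives $\mathcal E(V_s,V_0)\le(p+1)s$. All terms in the definition of this energy are nonnegative. Keeping only the term $k=0$, we obtain
$$
\int_KV_K(e^sx)\,d\nu_K(x)\le(p+1)s. \tag{10}
$$

Choose $e^s=(1+\kappa)/(1-\kappa)$, so that $s\le3\kappa$. Let $x\in K\setminus(1-\kappa)K$. There is a linear function $\ell$ with $\max_K\ell=1$ and $\ell(x)>1-\kappa$. Since $-K\subset pK$, the function
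$$
a:=\frac{1-\ell}{p+1} \tag{11}
$$
takes values in $[0,1]$ on $K$.

By Lemma 3.1, $\operatorname{arccosh}(|a|+|1-a|)$ is psh, and it vanishes on $K$. Its maximum with $V_K$ belongs to $\mathcal L^+$, so it is at most $V_K$. Since $a(e^sx)<-\kappa/(p+1)$, we get
$$
V_K(e^sx)\ge\operatorname{arccosh}\Big(1+\frac{2\kappa}{p+1}\Big)\ge\sqrt{\frac\kappa{p+1}} .
$$
Combining this with (10) proves the lemma. ∎

## Appendix B: Proof of Proposition 4.6

Place $K$ in John position. Put $\delta=T^{-1/8}$ and $\kappa=T^{-1/4}$. Take $T$ large enough that $\kappa\le1/8$ and $1/T\le\kappa/(p+1)$.

Let $j_K(x):=\sup_{\mathcal M}\sqrt{\det I_{\mathcal M}(x)}$, a lower semicontinuous function on the interior of $K$. Let $E:=K\setminus(1-4\kappa)K$. Consider the measure
$$
\tilde\pi:=j_K(x)\,dx+e^3\big(11\sqrt{2\pi}\big)^p\,\nu_K|_E .
$$
By Lemma 4.2, its total mass is at most $J(K)+C_pT^{-1/8}$. We claim that every likelihood $L$ of length $T$, with maximizer $\hat x$, satisfies
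$$
\int L\,d\tilde\pi\ge\big(1-C_pT^{-1/8}\big)\Big(\frac{2\pi}T\Big)^{p/2}L(\hat x). \tag{12}
$$
Since $J(K)\le J_p$, the proposition follows by normalizing $\tilde\pi$, applying (1), and enlarging $C_p$ and $T_0(p)$.

**Case 1: $\hat x\notin(1-\kappa)K$.** Let $U$ be the set in Corollary 4.5 with $\varepsilon=T^{-1/2}$. Choose $\ell$ and $a$ as in (11) for the point $\hat x$. Since $(a,1-a)$ is a measurement, every $x'\in U$ satisfies
$$
\sqrt{a(x')}\le\sqrt{a(\hat x)}+\varepsilon<2\sqrt{\frac\kappa{p+1}} .
$$
Thus $\ell(x')>1-4\kappa$, and $U\subset E$. By (7) and Lemma 4.4,
$$
\int_EL\,d\nu_K\ge e^{-3}\big(11\sqrt T\big)^{-p}L(\hat x),
$$
which gives (12).

**Case 2: $\hat x\in(1-\kappa)K$.** Now $\hat x+\kappa\mathbb B\subset K$. Hence, for $|v|\le\delta\kappa$ and every nonzero effect $a$,
$$
\Big|\frac{a(\hat x+v)}{a(\hat x)}-1\Big|\le\delta. \tag{13}
$$

Let $\mathcal M$ be the measurement (8). Its effect $b_0$ vanishes at an interior point, so $b_0=0$. The numbers $e_t:=a_t(\hat x+v)/a_t(\hat x)-1$ therefore satisfy
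$$
\sum_te_t=0,\qquad\sum_te_t^2=T\,v^{\mathsf T}I_{\mathcal M}(\hat x)v .
$$

Let $\mathcal M'$ be the measurement consisting of the effects of $\mathcal M$ multiplied by $1-\delta$ and the effects of $\mathcal M_0$ multiplied by $\delta$. Put $I':=I_{\mathcal M'}(\hat x)$. Then $I'\succeq(1-\delta)I_{\mathcal M}(\hat x)$, and (3) gives $I'\succeq\delta\,\mathrm{Id}/(p(p+1))$.

By (9) and (13), for $|v|\le\delta\kappa$,
$$
L(\hat x+v)\ge L(\hat x)\exp\Big(-\frac{T\,v^{\mathsf T}I'v}{2(1-\delta)^2}\Big),
\qquad
j_K(\hat x+v)\ge(1+\delta)^{-p/2}\sqrt{\det I'} .
$$
Let $Z$ be a centered Gaussian vector with covariance $(1-\delta)^2(TI')^{-1}$. Integrating over $v$ gives
$$
\int L\,j_K\,dx\ge L(\hat x)\Big(\frac{2\pi}T\Big)^{p/2}\frac{(1-\delta)^p}{(1+\delta)^{p/2}}\;\mathsf P\big(|Z|\le\delta\kappa\big).
$$
Finally, Markov's inequality yields
$$
\mathsf P\big(|Z|>\delta\kappa\big)\le\frac{p^2(p+1)}{\delta^3\kappa^2T}=p^2(p+1)\,T^{-1/8}.
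$$
This proves (12). ∎
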